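# The cost of jittering when bandwidths are chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering adds noise to discrete variables so that methods for continuous data can be run on mixed data. The jittering kernel density estimator attains the minimax rate if the bandwidths of the discrete variables are held fixed. A method for continuous data, however, tunes them to the jittered sample. We ask which noise should then be used, and what it costs. For least-squares cross-validation and every other MISE-optimal selector, the rate survives if and only if the noise is band-limited and the kernel is flat-top. With uniform noise and a second-order kernel, each discrete variable costs as much as four continuous ones. Bounded noise loses at least a logarithmic factor, which we determine by an exact series test. Band-limited noise divides the effective sample size by more than two per discrete variable. The constant two is sharp, and the Fejér density is the unique optimal noise. With this noise and a flat-top kernel, cross-validation attains the minimax rate without knowing the smoothness or the types of the variables.

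## 1 Introduction

Most nonparametric density estimators are built for continuous data. Estimators for mixed data exist, and cross-validation is well understood for some of them (Li and Racine, 2003), but they treat discrete variables separately. Jittering promises to avoid this. One adds noise to the discrete variables, runs an existing method, and reads off the estimate at the integers.

Nagler (2018a) justified this procedure for a class of bounded noise distributions and left the choice of noise open. Nagler (2018b) showed that the jittering kernel density estimator converges at minimax rates that do not involve the number of discrete variables. He also found uniform noise to be the most efficient in his class. These conclusions require the bandwidths of the jittered variables to stay away from zero. But a method for continuous data chooses its own bandwidths, and it aims at the whole density of the noisy data. It therefore tries to resolve the shape of the noise.

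This article asks whether some noise makes jittering work when the continuous method is left unchanged, bandwidth selection included. We answer the question for product kernel estimators with MISE-optimal bandwidths, under the conditions of Section 2.

1. The rate of the estimator that knows the variable types is retained if and only if the noise is band-limited and the kernel is flat-top (Theorem 1). This excludes all bounded noise.
2. Uniform noise causes a polynomial loss, whose exact order we find. Nonnegative kernels suffer the full curse of dimensionality under every noise (Theorem 2).
3. With bounded noise, the effective sample size is divided by some factor $\Lambda(\ln n)$ per discrete variable. The attainable factors are those with $\sum_k 1/\Lambda(k)<\infty$ (Theorem 3).
4. With band-limited noise, the factor is a constant larger than two. It can be brought arbitrarily close to two only for the noise density $\sin^2(\pi u)/(\pi u)^2$ (Lemma 2 and Theorem 4). Cross-validation is then adaptively rate optimal (Theorem 5).

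The closest results outside the jittering literature concern one continuous variable. Davis (1977) and Chacón, Montanero and Nogales (2007) showed that the MISE has order $1/n$ exactly for band-limited densities and flat-top kernels. Chacón, Montanero, Nogales and Pérez (2007) found the limit of the optimal bandwidth. Theorem 1 follows this pattern, but its rate is nonparametric, its bandwidths are random, and its loss is measured on a Lebesgue null set that the selector ignores. Van Es (1992) studied cross-validation for densities with jumps, and Żychaluk and Patil (2008) repaired it for tied observations of a continuous variable. Theorem 3 builds on the uncertainty principle of Paley and Wiener (1934) and Ingham (1934). The extremal property of the squared sinc used in Lemma 2 is known in optical communications (Hranilovic, 2007).

Section 2 fixes the setting and Section 3 derives convergence rates. Section 4 treats the efficiency of band-limited noise, Section 5 treats minimax rates, and Section 6 concludes. All proofs are in Appendix A.

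## 2 The estimator and its bandwidths

Let $(Z_i,X_i)$, $i=1,\dots,n$, be *iid* copies of $(Z,X)\in\mathbb Z^p\times\mathbb R^q$, where $p\ge1$, and put $d=p+q$. Their density $f$ is taken with respect to the product $\mu$ of counting and Lebesgue measure. The noise vectors $E_i\in\mathbb R^p$ are independent of each other and of the data, and have *iid* components with density $\eta$. The jittered observations $Y_i=(Z_i+E_i,X_i)$ have the Lebesgue density
$$f_\eta(u,x)=\sum_{z\in\mathbb Z^p}f(z,x)\prod_{j=1}^p\eta(u_j-z_j).$$

Each variable has its own bandwidth. For $a=(h,b)\in(0,1]^p\times(0,1]^q$, let $K_a(y)=\prod_jK(y_j/a_j)/a_j$ and $N(a)=\prod_j1/a_j$. The same notation is used for vectors of other lengths. The estimator and its loss are
$$\tilde f_a(y)=\frac1n\sum_{i=1}^nK_a(y-Y_i),\qquad L(a)=\int(\tilde f_a-f)^2\,d\mu .$$
We write $\varphi_g(t)=\int e^{2\pi it\cdot y}g(y)\,dy$ and use the same convention for characteristic functions. The norms $\|\cdot\|_2$ and $\|\cdot\|_\mu$ are those of $L^2$ for Lebesgue measure and for $\mu$. Finally, $\kappa=\int K^2$.

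**Assumptions.**

- **K1:** $K$ is even and Lipschitz, $\int K=1$, and $|K(u)|\le C(1+|u|)^{-2}$.
- **K2:** There is $\tau\in[0,1]$ with $\varphi_K(t)=1$ for $|t|\le\tau$ and $|\varphi_K(t)|<1$ for $|t|>\tau$. If $\tau>0$, then $\varphi_K\ge0$.

**Remark 1.** The Epanechnikov and Gaussian kernels have $\tau=0$, as do the Gaussian-based kernels of higher order. Kernels with $\tau>0$ are called *flat-top*. An example is the *trapezoidal kernel*, whose transform falls linearly from $1$ at $\tau$ to $0$ at $(1+\epsilon)\tau$. The bound $\tau\le1$ is a scaling convention which makes the bandwidth range $(0,1]$ wide enough.

**Definition 1.** A probability density $\eta$ is *admissible* if it has bounded variation, is continuous at the integers, and satisfies $\eta(0)=1$ and $\eta(k)=0$ for $k\in\mathbb Z\setminus\{0\}$. It is *band-limited* if
$$T=\sup\{|s|:\varphi_\eta(s)\ne0\}$$
is finite. In that case we use its continuous version.

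Admissibility gives $f_\eta=f$ on $\mathbb Z^p\times\mathbb R^q$. For $0<\gamma_1\le1/2\le\gamma_2<1$, let $\mathcal E_{\gamma_1,\gamma_2}$ consist of the admissible densities that equal one on $(-\gamma_1,\gamma_1)$ and vanish outside $[-\gamma_2,\gamma_2]$. This is the class of Nagler (2018a), with bounded variation as the regularity condition. It includes the uniform density on $(-1/2,1/2)$.

Proposition 1 of that article lists bounded support as necessary for $f_\eta=f$, but only the values of $\eta$ at the integers matter. In particular, the *Fejér density*
$$\eta_F(u)=\frac{\sin^2(\pi u)}{(\pi u)^2},\qquad\varphi_{\eta_F}(s)=\max\{1-|s|,0\},$$
is admissible.

A selector for continuous data targets the mean integrated squared error (MISE) of $\tilde f_a$ as an estimator of $f_\eta$. Up to $O(1/n)$, this is
$$M_n(a)=B(a)+\frac{\kappa^dN(a)}n,\qquad B(a)=\|K_a*f_\eta-f_\eta\|_2^2 .$$
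Put $M_n^*=\inf_{a\in(0,1]^d}M_n(a)$ and $\mathcal A_n=\{a\in(0,1]^d:N(a)\le n\}$.

**Definition 2.** A sequence of possibly random bandwidths $\hat a=(\hat h,\hat b)\in\mathcal A_n$ is *MISE-optimal* if $M_n(\hat a)/M_n^*\to1$ in probability.

The main example is least-squares cross-validation. It takes a measurable minimizer $\hat a_{\rm cv}$ over $\mathcal A_n$ of
$$\mathrm{CV}(a)=\int_{\mathbb R^d}\tilde f_a^2-\frac2{n(n-1)}\sum_{i\ne j}K_a(Y_i-Y_j).$$

Our benchmark is the *frequency estimator* $n^{-1}\sum_i\mathbf 1(Z_i=z)K_b(x-X_i)$, which knows the variable types and uses no noise. Up to $O(1/n)$, its risk is
$$R_n(b)=B_0(b)+\frac{\kappa^qN(b)}n,\qquad B_0(b)=\|K_b*f-f\|_\mu^2,$$
where the convolution acts on $x$. We allow real $n>0$ here and put $R_n^*=\inf_{b\in(0,1]^q}R_n(b)$.

**Assumptions.**

- **A1:** K1 and K2 hold, and $\eta$ is admissible.
- **A2:** $f$ is bounded.
- **A3:** $R_n^*\asymp n^{-\alpha}$ for $n\ge1$, with some $\alpha\in(0,1)$.
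- **A4:** Each component of $Z$ is bounded from below.

**Remark 2.** A3 requires $q\ge1$. It holds with $\alpha=2\beta/(2\beta+q)$ whenever $B_0(b)\asymp\sum_jb_j^{2\beta}$. For a second-order kernel and a density with second $x$-derivatives in $L^2(\mu)$, this is true with $\beta=2$. For a flat-top kernel, it is true if the spectral energy of $f$ beyond frequency $t$ has order $t^{-2\beta}$ in each continuous direction. A4 covers counts and categories.

The next lemma is a version of the theorem of Stone (1984) that allows flat-top kernels.

**Lemma 1.** *Under A1–A3, $\hat a_{\rm cv}$ is MISE-optimal.*

## 3 Convergence rates for general noise

### 3.1 When the rate is retained

**Theorem 1.** *Assume A1–A4 and let $\hat a$ be MISE-optimal. Then $L(\hat a)=O_p(n^{-\alpha})$ if and only if $\eta$ is band-limited and $K$ is flat-top.*

The proof shows that the bandwidths of the jittered variables converge to $h_*=\tau/T$, where $\tau/\infty=0$. When this limit is zero, the variance at the integers is inflated by an unbounded factor. A density with bounded support is never band-limited, so every member of $\mathcal E_{\gamma_1,\gamma_2}$ loses the rate.

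### 3.2 Common choices of noise and kernel

Put $\alpha_0=\alpha/(1+p\alpha)$.

**Theorem 2.** *Assume A1–A4 and let $\hat a$ be MISE-optimal.*

*(i) For uniform noise, there are $c,C>0$ such that $\Pr\{cn^{-\alpha_0}\le L(\hat a)\le Cn^{-\alpha_0}\}\to1$.*

*(ii) If $\eta\in\mathcal E_{\gamma_1,\gamma_2}$ and $K$ has compact support, then $L(\hat a)=O_p(n^{-\alpha_0})$.*

*(iii) If $K\ge0$, then $L(\hat a)$ is not $O_p(n^{-\rho})$ for any $\rho>4/(4+p+q)$, whatever the noise.*

**Remark 3.** In the second-order case of Remark 2, $\alpha_0=4/(4+q+4p)$. A uniformly jittered binary variable thus counts as four continuous ones. With two binary variables and one continuous variable, the squared error has order $n^{-4/13}$ instead of $n^{-4/5}$. For compactly supported kernels, the noise that is best in Nagler's class at fixed bandwidths has the worst rate in that class after tuning.

### 3.3 The best rates with bounded noise

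Smoother noise and flat-top kernels reduce the loss. The next result determines how far. Let $\Lambda$ be a positive nondecreasing function on $[0,\infty)$ with $\Lambda(2u)\le C\Lambda(u)$, and put
$$r_n=\bigl\{\Lambda(\ln n)^p/n\bigr\}^{\alpha}.\tag{1}$$

**Theorem 3.** *Let $\hat a$ be MISE-optimal.*

*(i) Suppose $\sum_k1/\Lambda(k)=\infty$. If A1–A4 hold and $\eta$ has bounded support, then $L(\hat a)$ is not $O_p(r_n)$.*

*(ii) Suppose $\sum_k1/\Lambda(k)<\infty$ and $0<\gamma<1/2$. There are $\eta\in\mathcal E_{\gamma,1-\gamma}$ and a flat-top kernel satisfying K1–K2, both depending only on $\Lambda$ and $\gamma$, such that $L(\hat a)=O_p(r_n)$ whenever A2–A4 hold.*

**Remark 4.** Bounded noise can limit the loss in sample size to a factor $\ln n\,(\ln\ln n)^{1+\epsilon}$ per discrete variable. It cannot limit it to $\ln n\,\ln\ln n$. Part (i) holds for each individual $f$, not only in the worst case.

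## 4 Efficiency with band-limited noise

Now let $\eta$ be band-limited and $K$ flat-top, so that $h_*>0$. Define
$$w(u)=\sum_{k\in\mathbb Z}\eta(u+k),\qquad v=\int K_{h_*}^2(u)\,w(u)\,du .$$
We will see that each discrete variable multiplies the variance by $v$.

**Lemma 2.** *Under A1, if $\eta$ is band-limited and $K$ is flat-top, then $T\ge1$ and $v>2$. For fixed $\eta$, the infimum of $v$ over flat-top kernels equals $2$ if and only if $\eta=\eta_F$. For $\eta_F$ and the trapezoidal kernel, $v=2+2\epsilon/3$.*

**Theorem 4.** *Let $\hat a$ be MISE-optimal.*

*(i) If A1–A4 hold, $\eta$ is band-limited and $K$ is flat-top, then*
$$L(\hat a)=\{1+o_p(1)\}\,R_{n/v^p}(\hat b)\ \ge\ \{1+o_p(1)\}\,R^*_{n/2^p}.$$

*(ii) Let $\eta=\eta_F$. For every $\epsilon>0$, there are a trapezoidal kernel and a density satisfying A2–A4 such that $\Pr\{L(\hat a)\le(1+\epsilon)R^*_{n/2^p}\}\to1$.*

The jittering estimator therefore performs like the frequency estimator with bandwidth $\hat b$ and $n/v^p$ observations. Theorems 1 and 4 together give a bound for all choices of noise and kernel.

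**Corollary 1.** *Assume A1–A4 and let $\hat a$ be MISE-optimal. There is no $\epsilon>0$ with $\Pr\{L(\hat a)\le(1-\epsilon)R^*_{n/2^p}\}\to1$.*

**Remark 5.** The factor two comes from positivity. The function $\sin(\pi u)/(\pi u)$ has the required values at the integers and uses only frequencies up to $1/2$. A density must have double zeros at the nonzero integers, which takes twice the frequency range.

**Remark 6.** Fejér noise has no mean, and it moves an observation by more than $1/2$ with probability about $0.23$. Uniform noise can be removed exactly by rounding. After tuning with a flat-top kernel, Fejér noise is nevertheless better by a power of $n$.

## 5 Minimax rates with unknown smoothness

For cross-validation, the positive part of Theorem 1 holds uniformly and needs neither A3 nor A4. It also covers purely discrete data, where $R_n^*=1/n$.

**Theorem 5.** *Let $q\ge0$. Assume A1, with $\eta$ band-limited and $K$ flat-top. For every $\lambda<\infty$,*
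$$\lim_{x\to\infty}\ \sup_{n\ge2}\ \sup_{f\le\lambda}\ \Pr\nolimits_f\{L(\hat a_{\rm cv})>xR_n^*\}=0 .$$
*In particular, for every $\beta>0$, $L(\hat a_{\rm cv})=O_p(n^{-2\beta/(2\beta+q)})$ uniformly over all densities with*
$$f\le\lambda,\qquad\sum_{z\in\mathbb Z^p}\int|t|^{2\beta}|\varphi_{f(z,\cdot)}(t)|^2dt\le\lambda .$$

**Remark 7.** For $q=0$ this is the parametric rate. For $q\ge1$ it is the classical minimax rate on Sobolev balls in $\mathbb R^q$. As in Nagler (2018b), that lower bound carries over by considering densities concentrated on one value of $z$. The procedure does not use $\beta$, and once the noise is added it treats all $d$ variables alike.

## 6 Conclusion

When the bandwidths are left to a MISE-optimal method for continuous data, jittering has a cost. It is polynomial for uniform noise, logarithmic for well-chosen bounded noise, and at best a factor of two in sample size per discrete variable. A user who can fix the bandwidths of the discrete variables avoids the loss in rate, as Nagler (2018b) shows. Otherwise the theory points to Fejér noise and a flat-top kernel.

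We have assumed product kernels and independent noise whose law does not change with $n$. Likelihood cross-validation targets a different loss and is not covered. The comparisons are asymptotic, and we have not studied small samples, where cross-validation with flat-top kernels can be quite variable (Chacón, Montanero and Nogales, 2007).

## A Proofs

The constants $c,C>0$ may change from line to line and never depend on $n$ or the bandwidths. In statements that assume only A1–A2, they depend on $f$ only through an upper bound for $f$, except in Lemma 3(ii). We abbreviate $N=N(a)$, $N_1=N(h)$ and $N_2=N(b)$. The squared bias that enters $L$ is
$$B_\mu(a)=\|K_a*f_\eta-f\|_\mu^2 .$$
"Whp" means with probability tending to one.

### A.1 Bias bounds

Let $\eta^u$ be the sequence $(\eta(k+u))_{k\in\mathbb Z}$. Bounded variation and integrability give
$$\sum_k\sup_{|u|\le1/2}\eta(k+u)<\infty,\qquad|\varphi_\eta(s)|\le C/(1+|s|).$$
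Hence $\eta^u$ is bounded in $\ell^1$, and $\eta^u\to\eta^0$ in $\ell^1$ as $u\to0$. So for every admissible $\eta$, the function $w(u)=\|\eta^u\|_{\ell^1}$ is bounded and continuous at zero, with $w(0)=1$. Under A2, $f_\eta\le C$.

Fix $\tau_1\ge1$ such that $|\varphi_K(t)|\le1/2$ for $|t|\ge\tau_1$. For scalar $h$, define
$$\Delta(h)=\sup_s\sum_{m\in\mathbb Z}|\varphi_\eta(s+m)|^2\{1-\varphi_K(h(s+m))\}^2,\qquad I_m(\delta)=\int_{m-\delta}^{m+\delta}|\varphi_\eta|^2 .$$

**Lemma 3.** *Assume A1–A2.*

*(i) $cR_{n/N_1}(b)\le M_n(a)\le C\{R_{n/N_1}(b)+\sum_j\Delta(h_j)\}$.*

*(ii) There is $\delta_0\in(0,1/4]$ such that $B(a)\ge c\sum_{m\ge1+\tau_1/h_j}I_m(\delta)$ for all $j\le p$ and $\delta\le\delta_0$.*

*(iii) If $\eta\in\mathcal E_{\gamma_1,\gamma_2}$ and $\gamma=\min\{\gamma_1,1-\gamma_2\}$, then*
$$B_\mu(a)^{1/2}\le B_0(b)^{1/2}+C\sum_j\int_{|u|\ge\gamma/h_j}|K(u)|\,du .$$

*(iv) If $h_*>0$ and $a_*=(h_*,\dots,h_*,b)$, then*
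$$B_\mu(a)\le CB(a),\qquad\{B_\mu(a)^{1/2}-B_0(b)^{1/2}\}^2\le C\{B(a)-B(a_*)\}.$$

*Proof.* By Plancherel's identity,
$$B(a)=\int|\varphi_{(Z,X)}(t)|^2\prod_{j\le p}|\varphi_\eta(t_j)|^2\Bigl\{1-\prod_{j\le d}\varphi_K(a_jt_j)\Bigr\}^2dt .\tag{2}$$
This formula extends $B$ continuously to $[0,1]^d$. By K2 and the Riemann–Lebesgue lemma, the values of $\varphi_K$ lie in $[-\rho,1]$ for some $\rho\in[0,1)$, and so do their products. For $x,x'$ in this interval,
$$\frac{1-\rho}{1+\rho}(1-x)\le1-|x|\le1-xx'\le(1-x)+(1-x').\tag{3}$$

(i) For $g\in L^2(\mu)$, define $g_\eta$ in the same way as $f_\eta$. Then
$$\|g_\eta\|_2^2=\int_{[-1/2,1/2]^p}\|(\eta^{u_1}\otimes\dots\otimes\eta^{u_p})*g\|_\mu^2\,du\asymp\|g\|_\mu^2 .$$
Indeed, these discrete convolution operators are uniformly bounded, and they are within $1/2$ of the identity for small $u$. Taking $g=K_b*f-f$ gives $B(0,b)\asymp B_0(b)$.

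By (3), $B(a)\ge cB(0,b)$. Also by (3), $B(a)$ is at most a constant times the sum of $B(0,b)$ and $p$ terms in which only one $h_j$ is nonzero. The function $|\varphi_{(Z,X)}|^2$ is periodic in its first $p$ arguments, and its integral over $[0,1]^p\times\mathbb R^q$ is $\|f\|_\mu^2\le C$. Summing over periods bounds the $j$th term by $C\Delta(h_j)$. Adding the variance terms proves (i).

(ii) Choose $\delta_0$ such that $|\varphi_\eta|\ge1/2$ on $[-\delta_0,\delta_0]$ and $|\varphi_{(Z,X)}|\ge1/2$ on $[-\delta_0,\delta_0]^d$. Restrict (2) to the translates of this cube by the integers $m\ge1+\tau_1/h_j$ in direction $j$. Periodicity and (3) give the claim.

(iii) On $\mathbb Z^p\times\mathbb R^q$, the function $K_a*f_\eta$ is the discrete convolution of $K_b*f$ with the tensor product of the sequences $\int K(u)\eta^{h_ju}du$. We have $\eta^u=\eta^0$ for $|u|<\gamma$. So the $j$th sequence is within $C\int_{|u|\ge\gamma/h_j}|K|$ of $\eta^0$ in $\ell^1$. Now apply Young's inequality.

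(iv) The Plancherel–Pólya inequality gives $\|g\|_\mu\le C\|g\|_2$ if $g(\cdot,x)$ is continuous with spectrum in $[-T,T]^p$ for almost all $x$. This proves the first bound. Since $K_{h_*}*\eta=\eta$, we have $B_\mu(a_*)=B_0(b)$. For $x,x'\in[0,1]$,
$$(1-xx')^2\ge(1-x')^2+(x'-xx')^2 .$$
Hence (2) gives $B(a)\ge B(a_*)+\|K_a*f_\eta-K_{a_*}*f_\eta\|_2^2$. The Plancherel–Pólya and triangle inequalities now give the second bound. ∎

We record some consequences. If $h_*>0$, then $h_*\le1$ by Lemma 2, whose proof is independent of the other results. Since $\Delta(h_*)=0$,
$$M_n^*\le CR_n^*\qquad\text{if }h_*>0.\tag{4}$$

In general, K1 gives $1-\varphi_K(t)\le C\int\min\{1,t^2u^2\}u^{-2}du\le C|t|$. Therefore
$$\Delta(h)\le C\sup_s\sum_m\min\{h^2,(s+m)^{-2}\}\le Ch .$$
Now assume A3. Lemma 3(i), with $h_j=n^{-\alpha_0}$ for the upper bound, yields
$$cn^{-\alpha}\le M_n^*\le Cn^{-\alpha_0},\qquad M_n(a)\ge c(N_1/n)^\alpha\quad\text{on }\mathcal A_n.\tag{5}$$
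Moreover, for all sufficiently small $x>0$,
$$M_n(a)\le x\quad\Longrightarrow\quad N_2\ge cx^{1-1/\alpha}.\tag{6}$$
To see this, note that $B_0(b)\le C_1x$ by Lemma 3(i). By A3, there is $m\asymp x^{-1/\alpha}$ with $R_m^*\ge2C_1x$. Then $\kappa^qN_2/m\ge C_1x$, which is (6).

### A.2 Stochastic bounds and proof of Lemma 1

Let $P$ be the law of $Y_1$ and $P_n$ the empirical law. Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, with $r=7d$. For a bounded symmetric function $H$, put
$$H^0(y,y')=H(y,y')-\mathrm EH(y,Y_1)-\mathrm EH(y',Y_1)+\mathrm EH(Y_1,Y_2),$$
$$\mathbb U_nH=\frac1{n(n-1)}\sum_{i\ne j}H^0(Y_i,Y_j).$$
We use two published moment bounds:
$$\|n(P_n-P)\psi\|_r\le C\{(nP\psi^2)^{1/2}+\sup|\psi|\},\tag{7}$$
$$\|n\mathbb U_nH\|_r\le C\Bigl[\{\mathrm EH^2(Y_1,Y_2)\}^{1/2}+\Bigl\{\frac{\sup_y\mathrm EH^2(y,Y_1)}n\Bigr\}^{1/2}+\frac{\sup|H|}n\Bigr].\tag{8}$$
The first is the moment form of Bernstein's inequality. The second follows by decoupling from the moment inequality for canonical U-statistics of order two in Giné, Latała and Zinn (2000, Section 3). We have bounded their operator norm term by the $L^2$ term.

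Let $\varrho=\varrho(a,a')=\max_j|\ln(a_j/a_j')|$ and $J(u)=(1+|u|)^{-3/2}$. For $|s|\le1$, K1 bounds $|e^sK(e^su)-K(u)|$ by both $C|s|(1+|u|)$ and $C(1+|u|)^{-2}$. Taking the geometric mean with weights $1/6$ and $5/6$ gives
$$|K_a|\le CJ_a,\qquad|K_a-K_{a'}|\le C\varrho^{1/6}J_a\quad\text{for }\varrho\le1.\tag{9}$$

**Lemma 4.** *Let $\xi$ be a process on $\mathcal A_n$ with continuous paths, and let $\sigma(a)\ge cN(a)^{1/2}$. Suppose that $\|\xi(a)\|_r\le C\sigma(a)$, and that $\|\xi(a)-\xi(a')\|_r\le C\varrho^{1/6}\{\sigma(a)+\sigma(a')\}$ for $\varrho\le1$. Then, for every $\epsilon>0$,*
$$\mathrm E\sup_{a\in\mathcal A_n}|\xi(a)|/\sigma(a)^{1+\epsilon}\le C_\epsilon .$$

*Proof.* In logarithmic coordinates, the set $\{\sigma\le2^k\}$, $k\ge1$, is covered by $Ck^d$ unit cubes. In the metric $\varrho^{1/6}$, each cube has covering numbers $O(x^{-6d})$, and $\int_0^1x^{-6d/r}dx<\infty$. Apply chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) to the part of the set in each cube. This gives $\mathrm E\sup_{\sigma\le2^k}|\xi|\le Ck^d2^k$. Multiply by $2^{-(k-1)(1+\epsilon)}$ and sum over $k$, using that $\sigma$ is bounded away from zero. ∎

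*Proof of Lemma 1.* At first we assume only A1–A2. Put
$$G_a=(1-1/n)K_a*K_a-2K_a,\qquad\psi_a=f_\eta-2K_a*f_\eta+K_a*K_a*f_\eta .$$
Then $\mathrm{CV}(a)$ is $\kappa^dN/n$ plus the U-statistic with kernel $G_a(y-y')$. Also $P\psi_a=B(a)$, and $G_a*f_\eta=\psi_a-f_\eta+O(1/n)$ uniformly. Hoeffding's decomposition gives
$$\mathrm{CV}(a)=M_n(a)+\zeta_n+2(P_n-P)\psi_a+\mathbb U_nG_a+O(1/n),$$
where $\zeta_n=-\|f_\eta\|_2^2-2(P_n-P)f_\eta$ does not depend on $a$.

We apply Lemma 4 to $\xi=2n(P_n-P)\psi_a+n\mathbb U_nG_a$ with $\sigma^2=nM_n(a)$. For the linear term, $P\psi_a^2\le CB(a)$ and $|\psi_a|\le C$. Its increments satisfy
$$\psi_a-\psi_{a'}=(K_{a'}-K_a)*\{(f_\eta-K_a*f_\eta)+(f_\eta-K_{a'}*f_\eta)\},$$
and $\int|K_a-K_{a'}|\le C\varrho^{1/6}$. So (7) gives both required bounds.

For the degenerate term, $J*J\le CJ$ and (9) give $|G_a|\le CJ_a$ and $|G_a-G_{a'}|\le C\varrho^{1/6}J_a$. We have $\sup_y\mathrm EJ_a^2(y-Y_1)\le CN$ and $J_a\le N\le n$. So (8) gives both bounds here too. Taking $\epsilon=1/3$, we obtain
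$$n|\mathrm{CV}(a)-M_n(a)-\zeta_n|\le\Xi_n\{nM_n(a)\}^{2/3}\ \text{ on }\mathcal A_n,\qquad\mathrm E\,\Xi_n\le C.\tag{10}$$

Let $\hat m=nM_n(\hat a_{\rm cv})$ and $m_n=n\min_{\mathcal A_n}M_n\ge\kappa^d$. By (10),
$$\hat m\le m_n+2\Xi_n\hat m^{2/3},\qquad\text{and hence}\qquad\hat m\le2m_n+(4\Xi_n)^3.\tag{11}$$
Outside $\mathcal A_n$ we have $M_n>\kappa^d$, while $M_n(1,\dots,1)\le C$. Thus $m_n=nM_n^*$ if $M_n^*<\kappa^d$, and $m_n\le CnM_n^*$ always. Under A3, (5) shows that $m_n=nM_n^*$ for large $n$ and that $m_n\to\infty$. Then (11) gives $\hat m/m_n\to1$ in probability. ∎

We next control the loss itself. On $\mathbb Z^p\times\mathbb R^q$, write $\tilde f_a-f=S_a+D_a$ with $D_a=K_a*f_\eta-f$. Put
$$V(a)=\kappa^qN\prod_{j\le p}\int K^2(u)\,w(h_ju)\,du\le CN .$$

**Lemma 5.** *Assume A1–A2 and let $\epsilon>0$. Uniformly in $a\in\mathcal A_n$,*
$$\bigl|n\|S_a\|_\mu^2-V(a)\bigr|\le O_p(1)\,(NN_1)^{1/2+\epsilon},\tag{12}$$
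$$\Bigl|\int S_aD_a\,d\mu\Bigr|\le O_p(\ln n)\,N_2^{-1/2}\{B_\mu(a)+N/n\}.\tag{13}$$
*The $O_p(1)$ term in (12) has expectation at most $C_\epsilon$.*

*Proof.* We have $\sum_kJ_{h_j}(k-u)\le C/h_j$, and $w$ and $f_\eta$ are bounded. Therefore
$$\int J_a(\omega-y)\,\mu(d\omega)\le CN_1,\qquad J_a*f_\eta\le C,\qquad\int J_a*f_\eta\,d\mu\le C.\tag{14}$$
Let $H_a(y,y')=\int K_a(\omega-y)K_a(\omega-y')\,\mu(d\omega)$, and define $\bar H_a$ in the same way from $J$. By (9), $|H_a|\le C\bar H_a$ and $|H_a-H_{a'}|\le C\varrho^{1/6}\bar H_a$. Put $\sigma^2=NN_1$, so that $N_1\le\sigma\le n$. From (14) and $J_a\le N$,
$$\bar H_a\le C\sigma^2,\quad\sup_y\mathrm E\bar H_a(y,Y_1)\le CN_1,\quad\mathrm E\bar H_a(Y_1,Y_2)\le C,\quad\mathrm E\bar H_a(Y_1,Y_1)\le CN.\tag{15}$$

Let $g_a(y)=H_a(y,y)$. Summing over the integers coordinate by coordinate gives $Pg_a=V(a)$. Since $\|S_a\|_\mu^2=n^{-2}\sum_{i,j}H_a^0(Y_i,Y_j)$,
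$$n\|S_a\|_\mu^2-V(a)=(P_n-P)g_a+(n-1)\mathbb U_nH_a+O(N_1).$$
By (7) and (15), the first term has $L^r$ norm at most $C\{\sigma(N/n)^{1/2}+\sigma^2/n\}\le C\sigma$. By (8) and (15), the second has norm at most $C\{\sigma+\sigma(N_1/n)^{1/2}+\sigma^2/n\}\le C\sigma$. Their increments obey the same bounds with the factor $\varrho^{1/6}$. Lemma 4 proves (12).

Next, $\int S_aD_a\,d\mu=(P_n-P)\chi_a$, where $\chi_a(y)=\int K_a(\omega-y)D_a(\omega)\,\mu(d\omega)$. By (14) and the Cauchy–Schwarz inequality, $|\chi_a|\le CN_1$ and $P\chi_a^2\le CN_1B_\mu(a)$. Take an $n^{-6}$-net of $(\mathcal A_n,\varrho)$ of polynomial size. Bernstein's inequality and a union bound show that whp, at all points of the net,
$$|(P_n-P)\chi_a|\le C\ln n\,\bigl[\{N_1B_\mu(a)/n\}^{1/2}+N_1/n\bigr].$$
If $\varrho(a,a')\le n^{-6}$, then (9) and (14) bound $D_a-D_{a'}$ by $C/n$, both uniformly and in $L^2(\mu)$. They also give $|\chi_a-\chi_{a'}|\le CN_1/n$. So the last display extends to all of $\mathcal A_n$. Substituting $N_1=N/N_2$ gives (13). ∎

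### A.3 Proof of Lemma 2

We first show that $T\ge1$, with equality only for $\eta_F$ (cf. Hranilovic, 2007). Suppose $T\le1$. Then $\eta$ extends to an entire function with $|\eta(z)|\le2e^{2\pi|\operatorname{Im}z|}$. Its zeros at the nonzero integers are at least double, because $\eta\ge0$. So $F(z)=z^2\eta(z)/\sin^2(\pi z)$ is entire.

On the boundary of the square with corners $(\pm1\pm i)(k+1/2)$, we have $|\sin\pi z|\ge ce^{\pi|\operatorname{Im}z|}$, and hence $|F|\le Ck^2$. Thus $F$ is a polynomial. It is constant because $\eta$ is integrable, and $\eta(0)=1$ gives $\eta=\eta_F$.

Now let $T<\infty$ be arbitrary. The function $w$ is continuous and periodic, with Fourier coefficients $\varphi_\eta(m)$. Its even part $w_e$ is therefore a nonnegative trigonometric polynomial of some degree $m_0<T$. It has mean one, and $w_e(0)=1$. The case $m_0=1$ is impossible, since $1+x\cos2\pi u$ equals one at zero only if $x=0$.

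By the Fejér–Riesz theorem, $w_e=|Q|^2$ with $Q(u)=\sum_{l=0}^{m_0}c_le^{2\pi ilu}$. As $K$ is even, $v=\|QK_{h_*}\|_2^2$. The Fourier transform of $QK_{h_*}$ is
$$s\mapsto\sum_{l=0}^{m_0}c_l\,\varphi_K\{h_*(s+l)\}.$$
It is continuous and equals $Q(0)$ on $[-T,T-m_0]$. Since $|Q(0)|=1$, Plancherel's identity gives
$$v>2T-m_0 .$$
The right side does not depend on $K$. If $m_0\ge2$, it exceeds $m_0\ge2$. If $m_0=0$, it equals $2T\ge2$, with equality only for $\eta_F$.

Finally, $\eta_F$ has $w\equiv1$ and $h_*=\tau$, so $v=\kappa/\tau$. For the trapezoidal kernel this equals $2+2\epsilon/3$. ∎

### A.4 The loss at MISE-optimal bandwidths

Part (iii) of the next lemma is the source of most lower bounds. It says that the tuned estimator cannot estimate $f$ at a faster rate than it estimates $f_\eta$.

**Lemma 6.** *Assume A1–A4 and let $\hat a$ be MISE-optimal.*

*(i) $\hat h_j\to h_*$ in probability for each $j$. If $h_*>0$ and $\hat a_*=(h_*,\dots,h_*,\hat b)$, then $B(\hat a)-B(\hat a_*)$ and $M_n(\hat a)-M_n(\hat a_*)$ are $o_p(n^{-\alpha})$.*

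*(ii) Let $\nu=\kappa$ if $h_*=0$, and $\nu=h_*v$ otherwise. Then*
$$L(\hat a)=\{1+o_p(1)\}\{B_\mu(\hat a)+\nu^p\kappa^qN(\hat a)/n\}.$$

*(iii) Let $r_n>0$ satisfy $r_{2^in}\le C2^{-ci}r_n$ for all $i\ge1$ and all large $n$. If $L(\hat a)=O_p(r_n)$, then $M_n^*=O(r_n)$.*

*Proof.* Here $N$, $N_1$ and $N_2$ are evaluated at $\hat a$.

(i) Suppose $B(a)=0$ for some $a\in[0,1]^d$. The continuous integrand in (2) then vanishes everywhere. On the $j$th axis this means
$$\varphi_j(s)\,\varphi_\eta(s)\,\{1-\varphi_K(h_js)\}=0\quad\text{for all }s,$$
where $\varphi_j$ is the characteristic function of the $j$th component of $Z$. By A4, $\varphi_j$ is a unimodular factor times the boundary value of a nonzero function that is analytic in the unit disc and continuous on its closure. It therefore vanishes on no interval. So $\varphi_K(h_js)=1$ wherever $\varphi_\eta(s)\ne0$, which means $h_j\le h_*$.

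By (5), $B(\hat a)\to0$ in probability. Continuity and compactness give $\hat h_j\le h_*+o_p(1)$. This settles the case $h_*=0$.

If $h_*>0$, then $M_n^*\asymp n^{-\alpha}$ by (4) and (5). Using (6), we get $N_2/n\asymp n^{-\alpha}$ whp. Furthermore,
$$\{B(\hat a)-B(\hat a_*)\}+\kappa^d(N_1-h_*^{-p})N_2/n=M_n(\hat a)-M_n(\hat a_*)\le M_n(\hat a)-M_n^*=o_p(n^{-\alpha}).$$
The first term on the left is nonnegative by Lemma 3(iv). The second is at least $-o_p(n^{-\alpha})$. So both are $o_p(n^{-\alpha})$, and $N_1\to h_*^{-p}$ in probability. Together with $\hat h_j\le h_*+o_p(1)$, this proves (i).

(ii) By (5) and (6), $N_2\ge n^c$ whp. Hence, for small $\epsilon$,
$$(NN_1)^{1/2+\epsilon}\le n^{2\epsilon}N_2^{-1/2}N=o_p(N).$$
Lemma 5 gives $L(\hat a)=B_\mu(\hat a)+V(\hat a)/n+o_p\{B_\mu(\hat a)+N/n\}$. By (i) and dominated convergence, $V(\hat a)/N\to\nu^p\kappa^q$ in probability. The limit is positive by Lemma 2.

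(iii) By (ii), $N/n=O_p(r_n)$. Fix $\epsilon>0$. For all large $n$, the inequalities
$$N(a_n)/n\le Cr_n,\qquad M_n(a_n)\le(1+\epsilon)M_n^*$$
hold with positive probability for $a_n=\hat a$. So they hold for some deterministic $a_n$. Using $a_{2n}$ at sample size $n$ gives
$$M_n^*\le M_n(a_{2n})=M_{2n}(a_{2n})+\kappa^dN(a_{2n})/(2n)\le(1+\epsilon)M_{2n}^*+Cr_{2n}.$$
After $k$ iterations,
$$M_n^*\le(1+\epsilon)^kM^*_{2^kn}+C\sum_{i=1}^k(1+\epsilon)^ir_{2^in}.$$
Choose $\epsilon$ small and let $k\to\infty$. The first term vanishes by (5), and the sum is $O(r_n)$. ∎

### A.5 Proof of Theorem 1

The stated condition is equivalent to $h_*>0$. If it holds, Lemma 6(ii), Lemma 3(iv) and (4) give $L(\hat a)=O_p(M_n^*)=O_p(n^{-\alpha})$.

If $h_*=0$, then $N(\hat h)\to\infty$ in probability by Lemma 6(i). The last bound in (5) then gives $n^\alpha M_n^*\to\infty$. By Lemma 6(iii), $L(\hat a)$ is not $O_p(n^{-\alpha})$. ∎

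### A.6 Proof of Theorem 2

(i) Here $\varphi_\eta(s)=\sin(\pi s)/(\pi s)$, so $I_m(\delta_0)\ge cm^{-2}$. Lemma 3(ii) gives $B(a)\ge ch_j$ for each $j$. By (5) and (6), whp,
$$\hat h_j\le Cn^{-\alpha_0},\qquad N(\hat b)\ge cn^{\alpha_0(1/\alpha-1)}.$$
Since $\alpha_0(p+1/\alpha)=1$, it follows that $N(\hat a)/n\ge cn^{-\alpha_0}$. Lemma 6(ii) proves the lower bound.

By Lemma 3(i), Lemma 3(iii) and K1, $B_\mu(\hat a)\le C\{M_n(\hat a)+\sum_j\hat h_j^2\}$. Lemma 6(ii) and (5) now give the upper bound.

(ii) Since $h_*=0$, the tail integrals in Lemma 3(iii) vanish at $\hat h$ whp. Hence $L(\hat a)=O_p(M_n^*)$, and (5) applies.

(iii) If $K\ge0$, then $1-\varphi_K(t)\ge ct^2$ on $[-1,1]$. Restricting (2) to a neighborhood of zero and using (3) gives $B(a)\ge c\max_ja_j^4$. Therefore $M_n^*\ge cn^{-4/(4+d)}$, and Lemma 6(iii) proves the claim. ∎

### A.7 Proof of Theorem 3

Let $\eta$ have bounded support. By Paley and Wiener (1934, Theorem XII), a nonzero square-integrable function $g$ that vanishes on a half-line satisfies
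$$\int\frac{\bigl|\ln|\varphi_g(s)|\bigr|}{1+s^2}\,ds<\infty .$$
Apply this to $\eta$. For $\delta\le1/4$, Jensen's inequality on each interval $[m-\delta,m+\delta]$ gives $\sum_{m\ge1}m^{-2}\ln\{1/I_m(\delta)\}<\infty$.

Let $u_k(\delta)$ be the smallest positive integer such that $I_m(\delta)\le e^{-k}$ for all $m\ge u_k(\delta)$. This sequence is nondecreasing in $k$, and
$$\sum_{k\ge1}\frac1{u_k(\delta)}\le\sum_{k\ge1}\sum_{m\ge u_k(\delta)}\frac1{m^2}\le\sum_{m\ge1}\frac{\ln\{1/I_m(\delta)\}}{m^2}<\infty.\tag{16}$$
Put $k_n=\lfloor(\alpha_0/2)\ln n\rfloor$ and let $\delta\le\delta_0$. By Lemma 3(ii) and (5), whp $I_m(\delta)\le Cn^{-\alpha_0}\le e^{-k_n}$ for all $m\ge1+\tau_1/\hat h_j$. Thus, whp,
$$u_{k_n}(\delta)\le3\tau_1/\hat h_j,\qquad j=1,\dots,p.\tag{17}$$

*Part (i).* The doubling property gives $\Lambda(\ln(2^in))\le C(1+i)^C\Lambda(\ln n)$ for $n\ge3$. So the sequence (1) satisfies the condition of Lemma 6(iii).

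Suppose $L(\hat a)=O_p(r_n)$. Then $M_n^*=O(r_n)$. On the other hand, (5) and (17) give $M_n^*\ge c\{u_{k_n}(\delta_0)^p/n\}^\alpha$. Hence $u_{k_n}(\delta_0)\le C\Lambda(\ln n)$. Taking $n=\lceil e^{2k/\alpha_0}\rceil$ yields $u_k(\delta_0)\le C\Lambda(k)$ for large $k$. By (16), $\sum_k1/\Lambda(k)<\infty$, a contradiction.

*Part (ii).* We use the classical construction behind the theorem of Ingham (1934). Let $\lambda_k>0$ be nondecreasing with $\sum_k1/\lambda_k<\infty$, and let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$. The symmetric variable $W=\sum_{i>i_0}eU_i/\lambda_i$ has arbitrarily small support if $i_0$ is large. For $|s|\ge\lambda_k$, each factor of $\varphi_W(s)$ with $i_0<i\le k$ has modulus at most $1/e$. So
$$|\varphi_W(s)|\le\frac C{1+|s|}\ \text{ for all }s,\qquad|\varphi_W(s)|\le Ce^{-k}\ \text{ for }|s|\ge\lambda_k.\tag{18}$$

To construct the noise, take $\lambda_k=\Lambda(k)$ and $|W|\le1/2-\gamma$. Let $\eta$ be the density of $U_0/2+W$. Then $\eta\in\mathcal E_{\gamma,1-\gamma}$, and $|\varphi_\eta(s)|\le Ce^{-k}/|s|$ for $|s|\ge\Lambda(k)$. For any flat-top kernel, the choice $h_j=\tau/\Lambda(\lceil\ln n\rceil)$ gives $\Delta(h_j)\le Cn^{-2}$ for large $n$. By Lemma 3(i), $M_n^*=O(r_n)$.

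It remains to find a kernel whose tails make the extra term in Lemma 3(iii) negligible for every $f$. For integers $l\ge4$, put $c_{l,k}=l/u_{\lceil k/l\rceil}(1/l)$. This is nonincreasing in $k$, and summable by (16). Choose integers $t_l$ with $\sum_kc_{l,\max\{k,t_l\}}\le2^{-l}$, and set
$$1/\lambda_k'=\sum_{l\ge4}c_{l,\max\{k,t_l\}} .$$
Then $\lambda_k'$ is nondecreasing and $\sum_k1/\lambda_k'<\infty$. For each $l$, we have $\lambda'_{lk}\le u_k(1/l)/l$ once $k$ is large.

Construct $W'$ from $(\lambda'_k)$ with $|W'|\le1/2$, and define
$$K(u)=\varphi_{W'}(u)\frac{\sin2\pi u}{\pi u},\qquad\text{so that}\qquad\varphi_K(t)=\Pr(|t-W'|\le1).$$
This kernel satisfies K1–K2 with $\tau\ge1/2$, and we may take $\tau_1=3/2$. By (18), $|K(u)|\le Ce^{-k/2}(1+|u|)^{-3/2}$ for $|u|\ge\lambda_k'$.

Given $f$, fix an integer $l\ge\max\{1/\delta_0,\,9/(2\gamma),\,4/\alpha_0\}$. By (17), whp $\gamma/\hat h_j\ge u_{k_n}(1/l)/l\ge\lambda'_{lk_n}$. Then
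$$\int_{|u|\ge\gamma/\hat h_j}|K|\le Ce^{-lk_n/2}\le C/n .$$
Lemma 3(iii) and Lemma 6(ii) give $L(\hat a)=O_p(M_n^*+n^{-2})=O_p(r_n)$. ∎

### A.8 Proof of Theorem 4

(i) By Lemma 3(i) and (4), $B_0(\hat b)=O_p(n^{-\alpha})$. Lemma 3(iv) and Lemma 6(i) then give $B_\mu(\hat a)=B_0(\hat b)+o_p(n^{-\alpha})$. Lemma 6(i) also gives $\nu^pN(\hat h)\to v^p$ in probability. Since $R_{n/v^p}(\hat b)\ge cn^{-\alpha}$, the expansion follows from Lemma 6(ii). The inequality follows from $v>2$.

(ii) Let $Z$ be uniform on $\{1,\dots,m\}^p$. Let $X$ be independent of $Z$, with *iid* standard Laplace components. For a flat-top kernel, (3) gives $B_0(b)\asymp\sum_jb_j^3$. So A2–A4 hold with $\alpha=3/(3+q)$.

For Fejér noise, (2) factorizes and gives $B(a_*)=\theta_m^pB_0(b)$, where
$$\theta_m=\int_0^1\frac{\sin^2(\pi ms)}{m\sin^2(\pi s)}\{s^2+(1-s)^2\}\,ds\le1 .$$
The first factor is a probability density on $[0,1]$ that concentrates at the endpoints. Hence $\theta_m\to1$ as $m\to\infty$. Since $v=\kappa/h_*$,
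$$\theta_m^pR_{n/v^p}(b)\le M_n(a_*)\le R_{n/v^p}(b)\quad\text{for all }b .$$
By part (i) and Lemma 6(i),
$$L(\hat a)\le\{1+o_p(1)\}\,\theta_m^{-p}M_n^*\le\{1+o_p(1)\}\Bigl(\frac v{2\theta_m}\Bigr)^pR^*_{n/2^p}.$$
Take $m$ large and a trapezoidal kernel with $v$ close to $2$. ∎

### A.9 Proof of Theorem 5

All bounds below are uniform in $n\ge2$ and $f\le\lambda$. Write $\hat a=\hat a_{\rm cv}$, and evaluate $N$ and $N_1$ at $\hat a$. By (11) and (4), $\hat m=nM_n(\hat a)=O_p(nR_n^*)$. We claim that
$$(NN_1)^{3/4}=O_p(\hat m).$$

If $N_1\le2h_*^{-p}$, then $1\le NN_1\le C\hat m$, which suffices. Otherwise $N(\hat a_*)\le N/2$, so $\hat a_*\in\mathcal A_n$. Also $B(\hat a_*)\le B(\hat a)$ by Lemma 3(iv). Since $\mathrm{CV}(\hat a)\le\mathrm{CV}(\hat a_*)$, (10) gives
$$\kappa^dN/2\le n\{M_n(\hat a)-M_n(\hat a_*)\}\le2\Xi_n\hat m^{2/3}.$$
Thus $(NN_1)^{3/4}\le N^{3/2}\le C\,\Xi_n^{3/2}\hat m$, which proves the claim.

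Now (12) with $\epsilon=1/4$ gives $n\|S_{\hat a}\|_\mu^2=O_p(\hat m)$. Lemma 3(iv) gives $nB_\mu(\hat a)\le C\hat m$. Therefore
$$L(\hat a)\le2\|S_{\hat a}\|_\mu^2+2B_\mu(\hat a)=O_p(R_n^*).$$

For $q\ge1$, the factor $1-\prod_j\varphi_K(b_jt_j)$ vanishes when $|t|\le\tau/\max_jb_j$. On the Sobolev class this yields $B_0(b)\le C\max_jb_j^{2\beta}$. The choice $b_j=n^{-1/(2\beta+q)}$ gives $R_n^*\le Cn^{-2\beta/(2\beta+q)}$. For $q=0$, $R_n^*=1/n$. ∎
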